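\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\makeatletter
\renewcommand\@biblabel[1]{#1.}
\makeatother

\begin{document}

\title{\textbf{A Short Proof of Strict Fej\'{e}r Monotonicity for
Superiorized String-Averaging Projection Methods}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Censor and Zaslavski proved that the dynamic string-averaging projection
method, interlaced with summable normalized subgradient steps, converges to a
feasible point, and that, unless this point is optimal, the iterates are
eventually strictly Fej\'{e}r monotone with respect to a set of constrained
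minimizers.

We give a short, self-contained proof of both assertions. Convergence is proved
directly for the perturbed sequence. Strict monotonicity comes from adding two
subgradient inequalities, and the constant in the estimate is simply a radius
supplied by the continuity of the objective function at the limit point. The
estimate is therefore uniform over the entire solution set, and the Lipschitz
hypothesis of the original theorem is never used.
\end{abstract}

\textbf{Keywords } Bounded regularity, dynamic string-averaging projections,
strict Fej\'{e}r monotonicity, subgradients, superiorization.

\textbf{Mathematics Subject Classification (MSC) } 90C25, 90C30, 65K10.

\section{Introduction}\label{sect:intro}

\textbf{What the theorem is about}. A projection method for finding a common
point of convex sets usually tolerates summable errors. The superiorization
methodology (SM) introduces such errors on purpose, choosing them with a view to
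reducing an objective function $\phi$. One of the few general results on what
this achieves is the theorem of Censor and Zaslavski \cite[Theorem 4.1]{cz15}
for the dynamic string-averaging projection (DSAP) method. The superiorized
iterates converge to a feasible point $y^{\ast}$. If $y^{\ast}$ is not optimal,
then every sufficiently late iteration reduces the squared distance to each
point of a set $C_{\ast}$ of minimizers by at least a fixed multiple of the sum
of its step sizes.

\textbf{Contribution}. We prove the whole theorem, convergence included, from
the basic inequality for a metric projection and the definition of a
subgradient. There are two simplifications.

The main one concerns strict monotonicity. The argument of \cite{cz15} surrounds
a minimizer by a ball on which $\phi$ is small. The radius must then be
controlled as the minimizer varies, which requires a uniform Lipschitz
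hypothesis on $C_{\ast}$ and a chain of constants derived from it. We use no
ball around the minimizer. Instead, we add the subgradient inequality at the
minimizer to the one at a point just behind the current iterate. This single
line, (\ref{eq:key}) below, involves the minimizer only through its objective
value on the right-hand side, so it handles all minimizers at once.

The other concerns convergence. In \cite{cz15} it is quoted from
\cite[Theorem 12]{cz13}, which in turn rests on a convergence theorem for the
unperturbed method \cite[Theorem 7]{cz13} and on a stability theorem for
infinite products of nonexpansive operators \cite[Theorem 3.2]{brz08}. We need
neither, because we work with the perturbed sequence from the start.

\textbf{Related work}. String-averaging originates in \cite{ceh01} and the SM in
\cite{bdhk07}; see also \cite{cdh10}. Perturbed DSAP methods are analyzed
further in \cite{brz18}. The closest later work is that of Barshad and Censor,
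who extend the theorem to more general operators in \cite[Theorem 5.4]{bc25} and
\cite[Theorem 4.3]{bc26a}. In \cite{bc25} they already state strict monotonicity
with respect to the whole solution set, for inner loops of arbitrary length, and
we claim no priority for these extensions. Their key lemma, in its latest form
\cite[Lemma 3.1]{bc26b}, retains the geometry of \cite{cz15}. It uses one ball
around the limit and a second around the comparison point, and the radii depend
on that point. Our argument has one ball, and no further step is needed to
obtain the uniform constant that the theorem asserts; see Remark
\ref{rem:example}.

The ingredients we use are classical. Lemma \ref{lem:string} condenses Lemmas 8
and 9 of \cite{cz13} and an estimate from the proof of Theorem 7 there. The
convergence argument is of the quasi-Fej\'{e}r type treated by Combettes
\cite{comb01}, and it ends with the usual Cauchy estimate for Fej\'{e}r monotone
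sequences; compare \cite[Theorem 2.16]{bb96}. The test point in Lemma
\ref{lem:step} is borrowed from the textbook proof that subgradients of a
continuous convex function are locally bounded; see \cite[Chapter 16]{BC11} for
that fact. Expanding the squared distance after a normalized subgradient step is
the standard device of the subgradient method \cite{shor85}.

\textbf{Paper structure}. Section \ref{sect:SM} sets up the problem and Section
\ref{sect:prelims} collects the definitions and facts that we use. The algorithm
and the theorem are stated in Section \ref{sect:alg}. Section \ref{sect:proof}
contains the entire proof, and Section \ref{sect:concl} concludes.

\section{The Superiorization Setting}\label{sect:SM}

Throughout, $X$ is a real Hilbert space, $C_{1},\dots,C_{m}$ are closed convex
subsets of $X$ with $C:=\bigcap_{i=1}^{m}C_{i}\neq\emptyset$, and
$\phi:X\rightarrow\mathbb{R}$ is convex and continuous. The underlying problem
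is
\begin{equation}
\mathrm{minimize}\,\{\phi(x)\mid x\in C\}.\label{eq:cm}
\end{equation}
Its solution set is denoted by $C_{min}$ and is assumed to be nonempty. The SM
runs a feasibility-seeking algorithm for $C$ and inserts between its iterations
short steps against subgradients of $\phi$. These steps have finite total
length, so the limit need not solve (\ref{eq:cm}).

\section{Preliminaries}\label{sect:prelims}

We write $B(x,r)$ for the closed ball with center $x$ and radius $r$, and
$d(x,E)$ for the distance from $x$ to a set $E$. The set $\partial\phi(y)$ of
subgradients of $\phi$ at $y$ consists of all $s\in X$ such that
\begin{equation}
\langle s,x-y\rangle\leq\phi(x)-\phi(y)\quad\text{for all }x\in X.
\label{eq:subgrad}
\end{equation}
The only results that we quote are the following textbook facts; see, e.g.,
\cite{BC11}. The second serves only to make the algorithm well defined.

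\begin{proposition}
\emph{(i)} If $D\subseteq X$ is nonempty, closed and convex, then each $u\in X$
has a unique nearest point $P_{D}(u)$ in $D$, and
\begin{equation}
\|P_{D}(u)-z\|^{2}\leq\|u-z\|^{2}-\|P_{D}(u)-u\|^{2}\quad\text{for all }z\in D.
\label{eq:proj}
\end{equation}
\emph{(ii)} The set $\partial\phi(y)$ is nonempty for each $y\in X$.
\end{proposition}

As in \cite{cz15}, bounded regularity is a standing assumption. It is automatic
in finite dimensions \cite[Proposition 5]{cz13}.

\begin{condition}\label{cond:reg}
Given $\epsilon,M>0$, there is a $\delta>0$ such that $\|u\|\leq M$ and
$\max_{i}d(u,C_{i})\leq\delta$ together imply $d(u,C)\leq\epsilon$.
\end{condition}

A \emph{string} is a finite sequence $t=(t_{1},\dots,t_{q})$ of indices from
$\{1,\dots,m\}$, and its operator is $P[t]:=P_{C_{t_{q}}}\cdots P_{C_{t_{1}}}$.
Fix $\Delta\in\left]0,1/m\right[$ and an integer $\bar{q}\geq m$. Let
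$\mathcal{M}_{\ast}$ be the set of pairs $(\Omega,w)$ in which
\begin{itemize}
\item $\Omega$ is a set of strings of length at most $\bar{q}$, and every index
$i\in\{1,\dots,m\}$ occurs in at least one of them;
\item the weights $w(t)$, $t\in\Omega$, satisfy $w(t)\geq\Delta$ and
$\sum_{t\in\Omega}w(t)=1$.
\end{itemize}
Each such pair defines the operator
\[
P_{\Omega,w}:=\sum_{t\in\Omega}w(t)P[t].
\]
The DSAP method is the iteration $x^{k+1}=P_{\Omega_{k},w_{k}}(x^{k})$, with
$(\Omega_{k},w_{k})\in\mathcal{M}_{\ast}$ chosen freely at each step.

\section{The Superiorized Dynamic String-Averaging Projection Algorithm}
\label{sect:alg}

Call $v$ a \emph{superiorization direction} at $y$ if either
$0\in\partial\phi(y)$ and $v=0$, or $0\notin\partial\phi(y)$ and $v=-s/\|s\|$
for some $s\in\partial\phi(y)$.

\begin{algorithm}\label{alg:super}
\textbf{The superiorized DSAP algorithm of \cite{cz15}}

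\textbf{(0) Initialization}: Choose any $y^{0}\in X$.

\textbf{(1) Inner loop}: Given $y^{k}$, choose an integer $N_{k}\geq1$, put
$y^{k,0}=y^{k}$, and compute
\[
y^{k,n+1}=y^{k,n}+\beta_{k,n}v^{k,n},\qquad n=0,\dots,N_{k}-1.
\]
Here $v^{k,n}$ is a superiorization direction at $y^{k,n}$, and the step sizes
$\beta_{k,n}\in\left]0,1\right]$ are subject to
\begin{equation}
\sum_{k=0}^{\infty}b_{k}<\infty,\qquad\text{where }
b_{k}:=\sum_{n=0}^{N_{k}-1}\beta_{k,n}.\label{eq:summable}
\end{equation}

\textbf{(2) Feasibility-seeking step}: Choose
$(\Omega_{k},w_{k})\in\mathcal{M}_{\ast}$, put
\[
y^{k+1}=P_{\Omega_{k},w_{k}}(y^{k,N_{k}}),
\]
and return to \textbf{(1)} with $k+1$ in place of $k$.
\end{algorithm}

\begin{theorem}\label{thm:main}
Under the standing assumptions of Sections \ref{sect:SM} and
\ref{sect:prelims}, every sequence $\{y^{k}\}_{k=0}^{\infty}$ produced by
Algorithm \ref{alg:super} converges in norm to a point $y^{\ast}\in C$, and
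exactly one of the following holds.

\emph{(a)} $y^{\ast}\in C_{min}$.

\emph{(b)} $y^{\ast}\notin C_{min}$, and there are a natural number $k_{0}$ and
a $c_{0}\in\left]0,1\right[$ such that, for all $x\in C_{min}$ and all
$k\geq k_{0}$,
\begin{equation}
\|y^{k+1}-x\|^{2}\leq\|y^{k}-x\|^{2}-c_{0}\sum_{n=0}^{N_{k}-1}\beta_{k,n}.
\label{eq:main}
\end{equation}
In particular, $\|y^{k+1}-x\|<\|y^{k}-x\|$ for these $x$ and $k$; that is,
$\{y^{k}\}_{k\geq k_{0}}$ is strictly Fej\'{e}r monotone with respect to
$C_{min}$.
\end{theorem}

\begin{remark}\label{rem:compare}
Theorem \ref{thm:main} contains \cite[Theorem 4.1]{cz15}. The statements differ
in three respects.
\begin{enumerate}
\item In \cite{cz15}, the point $x$ is restricted to a set
$C_{\ast}\subseteq C_{min}$ for which there are $r_{0}\in\left]0,1\right]$ and
$\bar{L}\geq1$ with
\begin{equation}
|\phi(x)-\phi(y)|\leq\bar{L}\|x-y\|\quad\text{whenever }x\in C_{\ast},\
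y\in B(x,r_{0}).\label{eq:lip}
\end{equation}
\item The numbers $N_{k}$ are assumed there to be bounded.
\item The sum in (\ref{eq:main}) is printed there as starting from $n=1$, which
gives a weaker inequality. The sum from $n=0$ is the one reached in the proof in
\cite{cz15}, and it is the one that yields strictness when $N_{k}=1$.
\end{enumerate}
\end{remark}

\section{The Main Result: A Short Proof of Strict Fej\'{e}r Monotonicity}
\label{sect:proof}

\subsection{Auxiliary results}

There is one lemma for each kind of step in the algorithm.

\begin{lemma}\label{lem:string}
If $(\Omega,w)\in\mathcal{M}_{\ast}$, $u\in X$, $z\in C$ and
$i\in\{1,\dots,m\}$, then
\[
\|P_{\Omega,w}(u)-z\|^{2}\leq\|u-z\|^{2}-\frac{\Delta}{\bar{q}}\,d(u,C_{i})^{2}.
\]
\end{lemma}

\begin{proof}
A string $t\in\Omega$ carries $u$ to $P[t](u)$ in at most $\bar{q}$ projection
steps. Let $S(t)$ be the sum of their squared lengths. By the convexity of
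$\|\cdot\|^{2}$, and by (\ref{eq:proj}) summed along each string,
\[
\|P_{\Omega,w}(u)-z\|^{2}\leq\sum_{t\in\Omega}w(t)\|P[t](u)-z\|^{2}
\leq\|u-z\|^{2}-\Delta\sum_{t\in\Omega}S(t).
\]
Some string $t$ visits $C_{i}$, so the lengths of its steps add up to at least
$d(u,C_{i})$. For this string, the Cauchy--Schwarz inequality gives
$d(u,C_{i})^{2}\leq\bar{q}\,S(t)$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $x,y\in X$, let $v$ be a superiorization direction at $y$, and let
$0<\beta\leq r$. If $\phi(x)+\phi(y-rv)<2\phi(y)$, then
\[
\|y+\beta v-x\|^{2}\leq\|y-x\|^{2}-r\beta.
\]
\end{lemma}

\begin{proof}
There is an $s\in\partial\phi(y)$ with $s=-\|s\|v$ and
$\langle s,v\rangle=-\|s\|$; when $v=0$, take $s=0$. Adding the inequalities
(\ref{eq:subgrad}) for the points $x$ and $y-rv$ gives
\begin{equation}
\begin{split}
\|s\|\bigl(r-\langle v,x-y\rangle\bigr)
&=\langle s,x-y\rangle+\langle s,-rv\rangle\\
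&\leq\phi(x)+\phi(y-rv)-2\phi(y)<0.
\end{split}\label{eq:key}
\end{equation}
Hence $\langle v,x-y\rangle>r$. Since $\|v\|\leq1$ and $\beta\leq r$,
\[
\|y+\beta v-x\|^{2}\leq\|y-x\|^{2}-2r\beta+\beta^{2}\leq\|y-x\|^{2}-r\beta.
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Put $u^{k}:=y^{k,N_{k}}$ and $\tau_{k}:=\sum_{j\geq k}b_{j}$. By
(\ref{eq:summable}), both $b_{k}$ and $\tau_{k}$ tend to $0$. Since
$\|v^{k,n}\|\leq1$,
\begin{equation}
\|y^{k,n}-y^{k}\|\leq b_{k}\qquad(0\leq n\leq N_{k}).\label{eq:inner}
\end{equation}

\emph{Convergence.} For every $z\in C$, Lemma \ref{lem:string} and
(\ref{eq:inner}) give
\begin{equation}
\|y^{k+1}-z\|+\tau_{k+1}\leq\|u^{k}-z\|+\tau_{k+1}\leq\|y^{k}-z\|+\tau_{k}.
\label{eq:sandwich}
\end{equation}
Thus $\|y^{k}-z\|+\tau_{k}$ is nonincreasing, and $\|y^{k+1}-z\|$ and
$\|u^{k}-z\|$ have the same finite limit. By Lemma \ref{lem:string} again,
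$d(u^{k},C_{i})\rightarrow0$ for each $i$. As $\{u^{k}\}$ is bounded, Condition
\ref{cond:reg} yields $d(u^{k},C)\rightarrow0$, and so
$d(y^{k},C)\rightarrow0$ by (\ref{eq:inner}).

For $j\geq k$ and $z\in C$, (\ref{eq:sandwich}) and the triangle inequality give
$\|y^{j}-y^{k}\|\leq2\|y^{k}-z\|+\tau_{k}$. Taking the infimum over $z$, we get
\[
\sup_{j\geq k}\|y^{j}-y^{k}\|\leq2d(y^{k},C)+\tau_{k}\rightarrow0.
\]
So $\{y^{k}\}$ is a Cauchy sequence, and its limit $y^{\ast}$ lies in the closed
set $C$.

\emph{Strict monotonicity.} Cases (a) and (b) exclude each other. Suppose that
(a) fails, so that the optimal value $\mu$ of (\ref{eq:cm}) satisfies
$\mu<\phi(y^{\ast})$. By the continuity of $\phi$ at $y^{\ast}$, there is an
$r\in\left]0,1\right[$ such that
\begin{equation}
\mu+\phi(y^{\prime})<2\phi(y)\quad\text{for all }y,y^{\prime}\in B(y^{\ast},2r).
\label{eq:radius}
\end{equation}
Choose $k_{0}$ so that $\|y^{k}-y^{\ast}\|+b_{k}\leq r$ for all $k\geq k_{0}$.

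Let $x\in C_{min}$, $k\geq k_{0}$ and $0\leq n<N_{k}$. Then $\phi(x)=\mu$ and
$\beta_{k,n}\leq r$, and by (\ref{eq:inner}) both $y^{k,n}$ and
$y^{k,n}-rv^{k,n}$ lie in $B(y^{\ast},2r)$. By (\ref{eq:radius}), Lemma
\ref{lem:step} applies and gives
\begin{equation}
\|y^{k,n+1}-x\|^{2}\leq\|y^{k,n}-x\|^{2}-r\beta_{k,n}.\label{eq:onestep}
\end{equation}
Using Lemma \ref{lem:string} with $z=x$ and summing (\ref{eq:onestep}) over $n$,
we obtain
\[
\|y^{k+1}-x\|^{2}\leq\|u^{k}-x\|^{2}\leq\|y^{k}-x\|^{2}-rb_{k}.
\]
This is (\ref{eq:main}) with $c_{0}=r$.
\end{proof}

The next two remarks compare the argument with the earlier ones and are not part
of the proof.

\begin{remark}\label{rem:example}
Balls around the minimizers on which $\phi$ stays small need not admit a common
radius, even in the plane. Take $m=1$, $C_{1}=X=\mathbb{R}^{2}$ and
$\phi(\xi,\eta)=\max\{0,\xi^{2}-\eta\}$, so that
$C_{min}=\{(\xi,\eta)\mid\eta\geq\xi^{2}\}$. For each $\rho>0$,
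\[
\phi(\xi+\rho,\xi^{2})=2\xi\rho+\rho^{2}\rightarrow\infty
\quad\text{as }\xi\rightarrow+\infty.
\]
Thus $\phi$ is unbounded on the $\rho$-neighborhood of $C_{min}$, and
(\ref{eq:lip}) fails for $C_{\ast}=C_{min}$. Case (b) does occur here: if
$y^{0}=(0,-2)$ and $\sum_{k}b_{k}\leq1$, then $y^{\ast}$ lies in $B(y^{0},1)$,
which is disjoint from $C_{min}$. The single radius in (\ref{eq:radius}) still
serves every minimizer.
\end{remark}

\begin{remark}
The derivation of (\ref{eq:onestep}) is valid for any number
$\mu<\phi(y^{\ast})$ and all $x\in X$ with $\phi(x)\leq\mu$, feasible or not.
Suppose that the unperturbed iterates $x^{k+1}=P_{\Omega_{k},w_{k}}(x^{k})$
converge to a point $x^{\ast}$ with $\phi(x^{\ast})<\phi(y^{\ast})$. Take $\mu$
strictly between these two values and $x=x^{k}$. Since $P_{\Omega_{k},w_{k}}$ is
nonexpansive, for all large $k$ we have
\[
\|y^{k+1}-x^{k+1}\|^{2}\leq\|u^{k}-x^{k}\|^{2}\leq\|y^{k}-x^{k}\|^{2}-rb_{k}.
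\]
So Lemma \ref{lem:step} also gives, for the DSAP method, the comparison of
perturbed and unperturbed iterates in \cite[Theorem 3.2]{bc26b}.
\end{remark}

\section{Conclusions}\label{sect:concl}

The theorem of Censor and Zaslavski follows from one inequality for the
projection step and one for the subgradient step. The first, together with
bounded regularity and summability, makes the superiorized sequence Cauchy. The
second turns the gap between $\phi(y^{\ast})$ and the optimal value into a
decrease of the distance to every minimizer. Only the behavior of $\phi$ near
the limit point enters the constant: any $r\in\left]0,1\right[$ satisfying
(\ref{eq:radius}) can be taken as $c_{0}$.

\end{document}
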